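# Conformal Meta-learners That Survive Further Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal meta-learner predicts a treatment effect from the covariates recorded in a trial. In practice, a patient's effect is later reassessed with information that the trial never recorded. We ask whether one interval, issued in advance, can contain all of these *refined* effects. For bounded outcomes and known propensities, we show that it can. Superquantile calibration with one extra score covers, simultaneously and in finite samples, the conditional average effect, the individual effect, and every conditional effect along any adaptive sequence of tests. With tail quantiles as its nuisance functions, the doubly-robust learner attains the best possible bound up to a $1/n$ term whose constant is minimax. We then determine how much hindsight can be tolerated. Selection among $K$ non-nested sets of biomarkers admits informative inference if $K\ll n$, and not if $K\gg n$. If $r$ biomarkers are picked after the fact from arbitrarily many independent ones, the threshold is $r=\log n/\log\frac{e}{e-1}$. This constant comes from a sharp, dimension-free maximal inequality.

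## 1 Introduction

A treatment effect depends on how much is known about the subject. Given the recorded covariates, it is the conditional average treatment effect (CATE). Given everything, it is the individual treatment effect (ITE). Decisions are usually made in between, after a clinician has ordered some tests or a new biomarker has been discovered. Such variables are absent from the trial, so the effects conditional on them cannot be estimated from it.

Conformal prediction (CP) has been applied to the ITE through reweighting [2] and through the *conformal meta-learners* of Alaa, Ahmad and van der Laan [1]. The latter calibrate on pseudo-outcomes, whose scores dominate the unobserved ITE scores in the monotone convex order. This order is too weak to validate the usual conformal quantile. Theorem 3 of the corrected version of [1] shows that it does give asymptotic ITE coverage if the quantile is replaced by the superquantile, the mean of the upper tail.

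***Can a pseudo-interval cover every effect that further personalization might reveal?*** Revealing information moves a conditional mean up the convex order, toward the ITE. A pseudo-outcome sits above the ITE in that order, so it dominates the effects conditional on variables that nobody has measured. Turning this into coverage raises two challenges.

**(1) How to calibrate against a whole path?** The target is a martingale, and none of its values is observed for any subject.

**(2) How to account for hindsight?** An analyst who sees many biomarkers and reports the most striking subset is no longer following a martingale.

**Contributions.** We give finite-sample valid calibration rules for nested information, for partially ordered information, and for subsets of independent biomarkers (Theorem 1). In the nested case we identify the optimal pseudo-outcome and the exact second-order cost of validity (Theorem 2). In the other two cases we locate the threshold beyond which no method can make use of the data (Theorem 3). Appendix B separates these results from the known tools that they use.

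## 2 Predictive Inference of Refined Treatment Effects

### 2.1 Problem setup

Let $(X_i,W_i,Y_i(0),Y_i(1))$, $i=1,\dots,n+1$, be i.i.d., with outcomes in $[0,1]$. The binary treatment $W$ is independent of $(Y(0),Y(1))$ given $X$. The propensity $\pi(x)\in(0,1)$ is known, and we put $\eta(x)=\min\{\pi(x),1-\pi(x)\}$. We observe $\mathcal D=\{(X_i,W_i,Y_i)\}_{i\le n}$, where $Y_i=Y_i(W_i)$.

We write $X$ and $\Delta=Y(1)-Y(0)$ for the covariate and ITE of subject $n+1$, and $\tau(x)=\mathbb E[\Delta\mid X=x]$. The $\sigma$-field $\mathcal H$ is generated by $\mathcal D$, $X$ and any random seed. It represents what is known when the interval is issued.

**Definition 1 (Refinements).** A *refinement* is any $\sigma$-field $\mathcal G\supseteq\mathcal H$, possibly on an enlarged probability space. Its *refined effect* is $\tau_{\mathcal G}=\mathbb E[\Delta\mid\mathcal G]$. A countable family $\mathfrak G$ of refinements has *width at most $K$* if any $K+1$ of its members include a nested pair.

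A family of width one is *nested*. It can describe any sequence of tests, each chosen in light of the interval and the earlier results. Adding $\mathcal H$ and the full $\sigma$-field does not increase the width, so the CATE and the ITE can always be included.

**Definition 2 (Subset effects).** Given unrecorded real-valued biomarkers $Z_1,Z_2,\dots$ and a finite $S\subset\mathbb N$, let $\tau_S=\mathbb E[\Delta\mid\mathcal H,Z_S]$, where $Z_S=(Z_j)_{j\in S}$. We call the biomarkers *independent* if they are mutually independent given $\mathcal H$. Their relation to $\Delta$ is unrestricted.

Our goal is an interval $\widehat C$ that uses no knowledge of $\mathfrak G$ beyond its type and satisfies
$$\mathbb P\big(\tau_{\mathcal G}\in\widehat C\ \text{ for all }\mathcal G\in\mathfrak G\big)\ge1-\alpha. \tag{1}$$

### 2.2 Conformal meta-learners

All models are fitted on separate data and treated as fixed. Given functions $\widehat\mu_0,\widehat\mu_1$ with values in $[0,1]$, the doubly-robust (DR) pseudo-outcome is
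$$\widetilde Y=\widehat\mu_1(X)-\widehat\mu_0(X)+\frac{W\,(Y-\widehat\mu_1(X))}{\pi(X)}-\frac{(1-W)(Y-\widehat\mu_0(X))}{1-\pi(X)}. \tag{2}$$
The inverse propensity weighted (IPW) learner is the case $\widehat\mu_0=\widehat\mu_1=0$.

Let $V(x,y)$ be a real-valued score that is convex in $y$, such as a signed residual, an absolute residual or a quantile regression score. Put $V_i=V(X_i,\widetilde Y_i)$ and $V^*=V(X,\Delta)$. Averaging (2) over $W$ gives $\Delta$. Jensen's inequality therefore gives the convex dominance of [1] in the form
$$\mathbb E[\ell(V^*)\mid\mathcal H]\le\mathbb E[\ell(V_{n+1})\mid\mathcal H] \tag{3}$$
for every non-decreasing convex $\ell$, which may depend on $\mathcal H$.

Let $B(x)$ be the largest score possible at $x$. It is the maximum of four numbers, one for each $(W,Y)\in\{0,1\}^2$. Both $V_{n+1}$ and $V^*$ are at most $B(X)$.

### 2.3 Why ITE coverage is not enough

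Suppose that $Y(0)=0$ and $Y(1)\sim\mathrm{Bernoulli}(\theta)$ with $0<\theta<\alpha$. Then $\{0\}$ is a valid interval for the ITE, yet it never contains the CATE $\theta$. A biomarker that is present in a fraction $\alpha$ of subjects, including all responders, raises the refined effect to $\theta/\alpha$.

The superquantile rule of [1] does not satisfy (1) either. With the IPW score $|y|$ and $\alpha(n+1)\ge1$, it returns $\{0\}$ whenever no responder is observed. For fixed $n$, this has probability tending to one as $\theta\to0$.

## 3 Calibration for Refined Effects

The procedure differs from a standard conformal meta-learner only in its calibration step. For $p>1$, define
$$\kappa_p=1-(1-1/p)^{p-1}.$$
Thus $\kappa_2=1/2$, and $\kappa_p\to1-1/e$ as $p\to\infty$.

**Algorithm 1.** Let $m=\alpha(n+1)$. Fix a rank $k\in\{0,\dots,n\}$, by default $k=\lfloor m\rfloor$.

1. Form the list $(v_1,\dots,v_{n+1})=(V_1,\dots,V_n,B(X))$. Let $t$ be its $(k+1)$-th largest entry.
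2. *For width $K$,* let $Q_K$ be the unique $c\ge t$ that solves
$$\sum_{i=1}^{n+1}\big[(v_i-t)_++(K-1)(v_i-c)_+\big]=m(c-t). \tag{4}$$
3. *For $r$ independent biomarkers,* fix $p>1$ and let
$$R_r=t+\Big(\frac{D}{m\,\kappa_p^{\,r}}\Big)^{1/p},\qquad D=\sum_{i=1}^{n+1}(v_i-t)_+^p. \tag{5}$$
4. Return the interval $\widehat C(c)=\{y:V(X,y)\le c\}$, with $c=Q_K$ or $c=R_r$.

The root in (4) exists and is unique because the left side is continuous, non-negative and non-increasing in $c$.

With the default rank, $t$ is the usual conformal quantile whenever $m\ge1$ and $B(X)$ tops the list. In that case $Q_1$ is the superquantile of [1], computed with one extra score. For integer $m$, $Q_K$ is the $K/(K+1)$-expectile of the $m$ largest entries.

## 4 Validity and Optimality

**Theorem 1.** *The following hold for every distribution, every choice of fitted models, and every $n$, $k$ and $\alpha\in(0,1)$.*

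*(i) If $\mathfrak G$ has width at most $K$, then*
$$\mathbb P\big(\tau_{\mathcal G}\in\widehat C(Q_K)\text{ for all }\mathcal G\in\mathfrak G\big)\ge1-\alpha.$$

*(ii) If the biomarkers are independent, then*
$$\mathbb P\big(\tau_S\in\widehat C(R_{|S|})\text{ for all finite }S\subset\mathbb N\big)\ge1-\alpha.$$

Proofs are in Appendix A. Neither statement has a slack term or a restriction on the level. In (i), the number of tests is irrelevant. In (ii), the number of available biomarkers is irrelevant, and only the number reported matters.

We next ask whether $Q_1$ is wasteful. We study upper bounds $\widehat U$, meaning $\mathcal H$-measurable random variables. Lower bounds are symmetric, and an interval is obtained by dividing $\alpha$ between its two ends. The *worst-case miscoverage* of $\widehat U$ is the supremum of $\mathbb P(\sup_{\mathcal G\in\mathfrak G}\tau_{\mathcal G}>\widehat U)$ over all nested families and all couplings of the potential outcomes that agree with the law of the data.

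Let $F^{-1}_{w,x}$ be the quantile function of $Y(w)$ given $X=x$, with the endpoints of the support as its values at $0$ and $1$. Define
$$\Lambda_x(a)=\frac1a\int_0^a\big[F^{-1}_{1,x}(1-s)-F^{-1}_{0,x}(s)\big]\,ds,\qquad b_x(u)=\mathrm{Leb}\{a\in(0,1):\Lambda_x(a)>u\}.$$
The function $\Lambda_x$ is non-increasing, extends continuously to $[0,1]$, and satisfies $\Lambda_x(1)=\tau(x)$.

The *DR bound* is $\widehat U_{\rm DR}=\widehat\tau(X)+\widehat\sigma(X)Q_1$. It uses the default rank and the score $V(x,y)=(y-\widehat\tau(x))/\widehat\sigma(x)$, where $\widehat\tau=\widehat\mu_1-\widehat\mu_0$ and $\widehat\sigma>0$.

**Theorem 2.** *(i) The worst-case miscoverage of any upper bound $\widehat U$ equals $\mathbb E[b_X(\widehat U)]$.*

*(ii) Let $u\ge\tau$ be any fixed function with worst-case miscoverage at most $\alpha$. Let $a(x)=b_x(u(x))$ and $\varepsilon>0$, and take*
$$\widehat\mu_1(x)=F^{-1}_{1,x}(1-a(x)),\qquad\widehat\mu_0(x)=F^{-1}_{0,x}(a(x)),\qquad\widehat\sigma(x)=\Lambda_x(a(x))-\widehat\tau(x)+\varepsilon.$$
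*Then*
$$\mathbb E[\widehat U_{\rm DR}\mid X=x]\le u(x)+\varepsilon+\frac1{\alpha\,\eta(x)(n+1)}.$$

*(iii) Let $\widehat\mu_1,\widehat\mu_0$ be any fitted models, let $\mathcal E$ be the sum of their excess pinball risks at levels $1-\alpha$ and $\alpha$ respectively, and let $\widehat\sigma\equiv1$. Then*
$$\mathbb E[\widehat U_{\rm DR}]\le\mathbb E[\Lambda_X(\alpha)]+\frac{\mathcal E}\alpha+\frac{\mathbb E[1/\eta(X)]}{\alpha(n+1)}.$$

*(iv) Consider the model of Section 2.3 without covariates, with $\pi\equiv\eta\le1/2$ and $\alpha<1/2$. Here $\Lambda(\alpha)=\theta/\alpha$. With the infimum taken over non-negative bounds whose worst-case miscoverage is at most $\alpha$ for all $\theta\in(0,\alpha)$,*
$$\inf_{\widehat U}\ \sup_{0<\theta<\alpha}\ \big(\mathbb E_\theta\widehat U-\theta/\alpha\big)=\frac{1+o(1)}{\alpha\eta n}.$$
*The IPW-learner attains this value.*

By (ii), passing to pseudo-outcomes loses nothing to first order, for any distribution and however poor the overlap. The efficient nuisances are opposite tail quantiles of the two arms, rather than regression functions. For the target (1), this answers the call in [1] for efficient pseudo-outcomes that preserve the stochastic order. By (iv), the worst-case cost of the extra score cannot be reduced by any constant factor.

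We now turn to hindsight. Assume that $\inf_x\eta(x)>0$, and let $n$ count all the subjects available to a procedure. For a family $\mathcal S_n$ of finite sets, call $\widehat U_n$ *valid* if $\mathbb P(\sup_{S\in\mathcal S_n}\tau_S>\widehat U_n)\le\alpha$ under every distribution and every permitted choice of biomarkers. Let $\overline\Delta(P)=\operatorname{ess\,sup}Y(1)-\operatorname{ess\,inf}Y(0)$. We call a sequence of bounds

- *informative* if $\widehat U_n\le\overline\Delta(P)+o_P(1)$ under every $P$;
- *vacuous* if $\limsup_n\mathbb P(\widehat U_n\le u)\le\alpha$ under every $P$ and for every $u<1$.

A vacuous bound improves on the trivial value $1$ no more often than a valid rule that ignores the data.

**Theorem 3.** *(i) Permit arbitrary biomarkers, and let $K_n<\infty$ be the size of the largest antichain in $\mathcal S_n$. If $K_n/n\to0$, Algorithm 1 yields valid, informative bounds. If $K_n/n\to\infty$, all valid bounds are vacuous.*

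*(ii) Permit only independent biomarkers, and let $\mathcal S_n$ consist of all sets of size at most $r_n$. Put $\gamma=\log\frac e{e-1}$. If $\limsup r_n/\log n<1/\gamma$, Algorithm 1 yields valid, informative bounds. If $\liminf r_n/\log n>1/\gamma$, all valid bounds are vacuous.*

For all subsets of $d$ biomarkers, Sperner's theorem gives $K_n=\binom d{\lfloor d/2\rfloor}$. Table 1 summarizes the three regimes.

| How the biomarkers are used | Calibration | Number tolerated |
|---|---|---|
| Ordered one at a time, with every result kept | $Q_1$ | Unlimited |
| Any subset of $d$ dependent biomarkers is reported | $Q_K$ | $d\sim\log_2n$ |
| Any $r$ of arbitrarily many independent biomarkers are reported | $R_r$ | $r\sim\gamma^{-1}\log n\approx2.18\log n$ |

*Table 1: How much further personalization a trial of size $n$ can cover.*

**Key limitations.** Unlike Theorem 3 of [1], our results need bounded outcomes. Some tail restriction is unavoidable, since the targets include a mean [19]. Knowledge of the propensity cannot simply be dropped either [4]. Coverage is marginal, and it concerns true conditional means rather than the output of a misspecified future model. For $Q_K$ with $K>1$ and for $R_r$, we prove optimality only in the sense of Theorem 3.

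## 5 A Worked Example

The following numbers are calculated directly from Algorithm 1. A balanced trial with $n=9999$ records 19 adverse events, all in the treated arm. We bound the increase in risk using the IPW-learner, the score $V=y$ and $\alpha=0.1$. The list has twenty entries equal to $2$ and the rest equal to $0$, so $m=1000$ and $t=0$.

| Target | Upper bound |
|---|---|
| Every nested sequence of tests | $Q_1=0.04$ |
| The largest of 10 subgroup analyses | $Q_{10}\approx0.34$ |
| The largest of 49 subgroup analyses | $Q_{49}=1$ |
| Any one of arbitrarily many independent biomarkers | $R_1=0.40$ |
| Any two of them | $R_2\approx0.57$ |

*Table 2: Bounds in the example, with $p=2$.*

The estimated average effect is about $0.004$, and the ordinary conformal quantile is $0$. A bound of $0.04$ accounts for any amount of sequential testing. Hindsight among 49 dependent analyses makes our bound trivial, whereas hindsight among a million independent biomarkers does not.

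## 6 Conclusions

Convex dominance of pseudo-outcomes supports a stronger guarantee than coverage of the ITE. After a change to the calibration step, a conformal meta-learner covers the effect at every stage of any later investigation, and with suitable nuisances it does so optimally. Selective reporting has a price. It is governed by the width of the family for dependent biomarkers, and by a factor of $e/(e-1)$ per reported biomarker for independent ones.

## Appendix A: Technical Proofs

### A.1. Published Results Used

**Dilworth's theorem** [21]. A finite partially ordered set with no antichain of size $K+1$ is a union of at most $K$ chains.

**Local asymptotic minimax theorem** [22, Theorem 8.11]. Consider an i.i.d. model that is differentiable in quadratic mean at $\theta_0$, with Fisher information $I>0$. Let $\psi$ be differentiable at $\theta_0$, let $\ell$ be a bowl-shaped loss, and put $\theta_h=\theta_0+h/\sqrt n$. Every sequence of estimators $T_n$ satisfies
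$$\sup_{J\text{ finite}}\ \liminf_n\ \max_{h\in J}\ \mathbb E_{\theta_h}\,\ell\big(\sqrt n\,(T_n-\psi(\theta_h))\big)\ge\int\ell\,d\mathcal N\big(0,\psi'(\theta_0)^2/I\big).$$
Randomized estimators are included by treating the seed as an ancillary observation.

### A.2. Useful Lemmas

**Lemma A1 (Families of width $K$; cf. [14]).** *Let $\mathfrak G$ have width at most $K$, let $t<c$ be $\mathcal H$-measurable, and let $|V|$ be bounded by an $\mathcal H$-measurable variable. Then*
$$\mathbb P\Big(\sup_{\mathcal G\in\mathfrak G}\mathbb E[V\mid\mathcal G]>c\ \Big|\ \mathcal H\Big)\le\frac{\mathbb E[(V-t)_++(K-1)(V-c)_+\mid\mathcal H]}{c-t}.$$

*Proof.* By monotone convergence we may take $\mathfrak G$ finite, and hence a union of at most $K$ chains. Let $A_j$ be the event that $\mathbb E[V\mid\mathcal G]>c$ for some $\mathcal G$ in chain $j$. Splitting $A_j$ according to the first such $\mathcal G$ gives
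$$\mathbb E[(V-c)\mathbf 1_{A_j}\mid\mathcal H]\ge0,\quad\text{strictly where }\mathbb P(A_j\mid\mathcal H)>0. \tag{A.1}$$
With $A=\bigcup_jA_j$, we have pointwise
$$\sum_j(V-c)\mathbf 1_{A_j}\le(V-c)\mathbf 1_A+(K-1)(V-c)_+\le(V-t)_+-(c-t)\mathbf 1_A+(K-1)(V-c)_+.$$
Take conditional expectations and apply (A.1). ∎

**Lemma A2 (A dimension-free maximal inequality).** *Let $Z_1,Z_2,\dots$ be independent, let $p>1$, and let $f\ge0$ be in $L^p$. Then*
$$\mathbb E\Big[\sup_{S\text{ finite}}\ \kappa_p^{|S|}\,\mathbb E[f\mid Z_S]^p\Big]\le\mathbb E[f^p].$$
*The constant $\kappa_p$ cannot be replaced by a larger one.*

*Proof.* For all $z\ge0$,
$$\max\{\kappa_pz^p,\,1\}\le z^p-p(z-1). \tag{A.2}$$
Indeed, the right side is at least $1$ by convexity of $z^p$. It is at least $\kappa_pz^p$ because $p(z-1)/z^p$ has maximum $1-\kappa_p$, attained at $z_0=p/(p-1)$.

By monotone convergence it suffices to treat $S\subseteq\{1,\dots,d\}$. By Jensen's inequality we may then assume that $f$ is a function of $Z_1,\dots,Z_d$. Let $E_j$ integrate out $Z_j$, and for $g\ge0$ define
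$$M_jg=\max\{\kappa_p^{1/p}g,\ E_jg\}.$$
Apply (A.2) with $z=g/E_jg$, multiply by $(E_jg)^p$, and integrate out $Z_j$. The linear term vanishes, so
$$E_j[(M_jg)^p]\le E_j[g^p].$$
This also holds trivially where $E_jg=0$. Iterating gives $\|M_1\cdots M_df\|_p\le\|f\|_p$.

Fix $S$. Let $T_j$ be multiplication by $\kappa_p^{1/p}$ if $j\in S$, and let $T_j=E_j$ otherwise. Each $T_j$ preserves order and satisfies $T_jg\le M_jg$. By independence,
$$M_1\cdots M_df\ge T_1\cdots T_df=\kappa_p^{|S|/p}\,\mathbb E[f\mid Z_S].$$
The left side does not depend on $S$, which proves the inequality.

For sharpness, take $Z_1\sim\mathrm{Bernoulli}(\epsilon)$ and $f=1+(z_0-1)Z_1$. The inequality with a constant $\kappa$ implies
$$(1-\epsilon)\big(1+\epsilon(z_0-1)\big)^p+\epsilon\kappa z_0^p\le1-\epsilon+\epsilon z_0^p.$$
Comparing terms of order $\epsilon$ gives $\kappa\le1-p(z_0-1)/z_0^p=\kappa_p$. ∎

**Lemma A3 (A rare event that $r$ bits make almost certain).** *For each large $r$, there are finitely many independent bits $Z_j$ and an event $C$ such that, as $r\to\infty$,*
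$$\mathbb P(C)\le e^{-(\gamma-o(1))r}\qquad\text{and}\qquad\max_{|S|=r}\mathbb P(C\mid Z_S)\to1\ \text{ in probability.}$$

*Proof.* Let $\nu=1/(e-1)$, $s=\lfloor\nu r-r^{2/3}\rfloor$ and $N\sim\mathrm{Binomial}(r^2,\nu/r)$. Take $L=\lceil r/\mathbb P(N\ge r)\rceil$ blocks, each made of $r^2$ independent $\mathrm{Bernoulli}(\nu/r)$ bits. Let $C$ be the event that some block has at least $r+s$ ones.

With probability at least $1-e^{-r}$, some block has at least $r$ ones. Fix a set $S$ of $r$ positions within one block, and condition on all of them being one. The number of other ones in that block has mean $\nu(r-1)$ and variance at most $\nu r$. By Chebyshev's inequality, it is at least $s$ with probability $1-O(r^{-1/3})$. This proves the second claim.

For $r\le j<r^2$ we have $r^2-j\le r^2(1-\nu/r)$, so
$$\frac{\mathbb P(N=j+1)}{\mathbb P(N=j)}=\frac{(r^2-j)\,\nu/r}{(j+1)(1-\nu/r)}\le\frac{\nu r}{j+1}.$$
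Applying this $s$ times and summing over $j\ge r$ gives
$$\mathbb P(C)\le L\,\mathbb P(N\ge r+s)\le(r+1)\prod_{i=1}^s\frac{\nu r}{r+i}.$$
The logarithm of the right side, divided by $r$, tends to
$$\int_0^\nu\log\frac\nu{1+z}\,dz=\nu-\nu\log\frac{1+\nu}\nu-\log(1+\nu).$$
This equals $-\gamma$, because $(1+\nu)/\nu=e$ and $1+\nu=e/(e-1)$. ∎

### A.3. Proof of Theorem 1

Let $t^\circ,Q^\circ,D^\circ$ be the quantities $t,Q_K,D$ computed from the list $(V_1,\dots,V_{n+1})$. They are symmetric functions of exchangeable scores. We first show that
$$V_{n+1}>t\quad\Longrightarrow\quad t^\circ=t,\qquad t<Q^\circ\le Q_K,\qquad0<D^\circ\le D. \tag{A.3}$$
The value $t$ is characterized by two conditions: at most $k$ entries exceed it, and at least $k+1$ entries are no smaller. If $B(X)\ge V_{n+1}>t$, replacing $B(X)$ by $V_{n+1}$ changes neither count, so $t^\circ=t$. The replacement cannot increase $D$ or the left side of (4). Both remain positive, since $V_{n+1}>t$. This proves (A.3).

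By Jensen's inequality, $V(X,\tau_{\mathcal G})\le\mathbb E[V^*\mid\mathcal G]$ for every refinement. If no $v_i$ exceeds $t$, then $V^*\le B(X)\le t$, and every refined effect is covered. On this $\mathcal H$-measurable event we set the losses $\ell$ below to zero. Likewise, we set $\ell^\circ=0$ when none of $V_1,\dots,V_{n+1}$ exceeds $t^\circ$.

**Proof of statement (i).** Define
$$\ell(v)=\frac{(v-t)_++(K-1)(v-Q_K)_+}{Q_K-t},$$
and define $\ell^\circ$ in the same way from $t^\circ$ and $Q^\circ$. The function $\ell$ is non-decreasing and convex. By Lemma A1 and (3),
$$\mathbb P(\text{miscoverage})\le\mathbb E[\ell(V^*)]\le\mathbb E[\ell(V_{n+1})].$$
If $V_{n+1}\le t$, then $\ell(V_{n+1})=0$. Otherwise (A.3) gives $\ell(V_{n+1})\le\ell^\circ(V_{n+1})$. By (4), $\sum_{i\le n+1}\ell^\circ(V_i)\le m$. Exchangeability now yields
$$\mathbb E[\ell(V_{n+1})]\le\mathbb E[\ell^\circ(V_{n+1})]\le\frac m{n+1}=\alpha. \tag{A.4}$$

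**Proof of statement (ii).** Let $f=(V^*-t)_+$. If $\tau_S\notin\widehat C(R_{|S|})$, then $\mathbb E[f\mid\mathcal H,Z_S]>R_{|S|}-t$, so that
$$\kappa_p^{|S|}\,\mathbb E[f\mid\mathcal H,Z_S]^p>D/m.$$
Apply Markov's inequality and Lemma A2 conditionally on $\mathcal H$, and then apply (3). This bounds the miscoverage by $\mathbb E[\ell(V_{n+1})]$, where now $\ell(v)=m(v-t)_+^p/D$.

Put $\ell^\circ(v)=m(v-t^\circ)_+^p/D^\circ$. Then $\ell(V_{n+1})\le\ell^\circ(V_{n+1})$ by (A.3), and $\sum_i\ell^\circ(V_i)\le m$. Hence (A.4) applies again. ∎

### A.4. Proof of Theorem 2

**Proof of statement (i).** For the upper bound it suffices to treat finite chains. Let $A$ be the miscoverage event and $\beta=\mathbb P(A\mid\mathcal H)$. Where $\beta>0$, applying (A.1) to $\Delta$ gives
$$\beta\widehat U<\mathbb E[\Delta\mathbf 1_A\mid\mathcal H]\le\int_0^\beta F^{-1}_{1,X}(1-s)\,ds-\int_0^\beta F^{-1}_{0,X}(s)\,ds=\beta\Lambda_X(\beta).$$
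The second inequality holds because, among events of probability $\beta$, the integral of a variable is largest on its upper tail and smallest on its lower tail. Since $\Lambda_X$ is non-increasing, it follows that $\beta\le b_X(\widehat U)$.

For equality, let $\xi$ be uniform on $(0,1)$ and independent of $\mathcal H$. Couple the outcomes by $Y(1)=F^{-1}_{1,X}(1-\xi)$ and $Y(0)=F^{-1}_{0,X}(\xi)$. The refinements $\mathcal G_a=\sigma(\mathcal H,\max\{\xi,a\})$, for rational $a\in(0,1]$, are nested. On $\{\xi\le a\}$ we have $\tau_{\mathcal G_a}=\Lambda_X(a)$. By continuity, $\sup_a\tau_{\mathcal G_a}\ge\Lambda_X(\xi)$, and $\Lambda_X(\xi)$ exceeds $\widehat U$ with conditional probability $b_X(\widehat U)$.

**Proof of statements (ii) and (iii).** With $k=\lfloor m\rfloor$, the convex function $s\mapsto s+m^{-1}\sum_i(v_i-s)_+$ has right derivative at least $1-k/m\ge0$ at $t$. Its left derivative there is at most $1-(k+1)/m<0$. So $Q_1$ is its minimum, and taking $s=0$ gives $Q_1\le m^{-1}\sum_i(v_i)_+$.

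By (2), we have $\widehat\sigma(x)B(x)\le1/\eta(x)$ and
$$\mathbb E\big[(\widetilde Y-\widehat\tau(x))_+\mid X=x\big]=\mathbb E\big[(Y(1)-\widehat\mu_1(x))_++(\widehat\mu_0(x)-Y(0))_+\mid X=x\big]=:\rho(x).$$
Therefore
$$\mathbb E[\widehat U_{\rm DR}\mid X=x]\le\widehat\tau(x)+\frac{\widehat\sigma(x)}\alpha\,\mathbb E\Big[\frac{\rho(X)}{\widehat\sigma(X)}\Big]+\frac1{m\,\eta(x)}. \tag{A.5}$$

For the choices in (ii), integrating the quantile functions gives
$$\rho(x)=a(x)\big[\Lambda_x(a(x))-\widehat\tau(x)\big]\le a(x)\,\widehat\sigma(x).$$
By (i), $\mathbb E[a(X)]\le\alpha$. The first two terms of (A.5) thus sum to at most $\Lambda_x(a(x))+\varepsilon$. Finally, $\Lambda_x(a(x))\le u(x)$. This follows from continuity when $a(x)<1$, and from $u\ge\tau$ when $a(x)=1$.

For (iii), the pinball loss at level $1-\alpha$ is $(y-\mu)_++\alpha(\mu-y)$, and at level $\alpha$ it is $(\mu-y)_++\alpha(y-\mu)$. Hence $\widehat\tau(x)+\rho(x)/\alpha$ equals $\tau(x)$ plus $1/\alpha$ times the sum of the two conditional pinball risks. At the true quantiles it equals $\Lambda_x(\alpha)$. Averaging (A.5) over $x$ proves (iii).

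**Proof of statement (iv).** The IPW bound is non-negative in this model, and it has $\widehat\tau=0$ and $\rho=\theta$. So (A.5) gives the upper estimate.

For the lower estimate, put $\lambda=\theta/\alpha$. Here $b(u)=\min\{1,\theta/u\}$ for $0\le u<1$, and $b(u)=0$ for $u\ge1$. Define
$$L_\theta(u)=u-\lambda+\frac\lambda\alpha\big(b(u)-\alpha\big).$$
By (i), every valid bound satisfies $\mathbb E_\theta\widehat U-\lambda\ge\mathbb E_\theta L_\theta(\widehat U)$. Direct substitution shows that

- $L_\theta(u)=(u-\lambda)^2/u$ for $\theta\le u<1$;
- $L_\theta(u)\ge\lambda(1/\alpha-2)$ for $0\le u<\theta$;
- $L_\theta(u)\ge1-2\lambda$ for $u\ge1$.

Fix $\theta_0\in(0,\alpha/2)$, a small $\delta>0$ and $M<\infty$, and let $\lambda_0=\theta_0/\alpha$. Take $\theta$ near $\theta_0$. If $|u-\lambda|\le\delta$, the first formula applies and $u\le\lambda_0+2\delta$. Otherwise $L_\theta(u)$ is bounded below by a positive constant. Thus, for large $n$ and all $u\ge0$,
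$$nL_\theta(u)\ge\min\Big\{\frac{n(u-\lambda)^2}{\lambda_0+2\delta},\,M\Big\}.$$
The right side is a bowl-shaped loss in $\sqrt n(u-\lambda)$. The model is a smooth multinomial with information $\eta/(\theta_0(1-\theta_0))$. Apply the local asymptotic minimax theorem with $\psi(\theta)=\theta/\alpha$, and then let $M\to\infty$ and $\delta\to0$. We obtain
$$\liminf_n\ n\sup_\theta\big(\mathbb E_\theta\widehat U-\lambda\big)\ge\frac{\theta_0(1-\theta_0)}{\eta\alpha^2\lambda_0}=\frac{1-\theta_0}{\alpha\eta}.$$
Letting $\theta_0\to0$ completes the proof. ∎

### A.5. Proof of Theorem 3

**Below the thresholds.** Let $\eta_0=\inf_x\eta(x)$. On half of the sample, let $\widehat\mu_1$ be the largest treated outcome and $\widehat\mu_0$ the smallest control outcome. Use $0$ and $1$, respectively, if an arm is empty. By positivity and unconfoundedness,
$$\delta_n=\max\{\operatorname{ess\,sup}Y(1)-\widehat\mu_1,\ \widehat\mu_0-\operatorname{ess\,inf}Y(0)\}\to0\quad\text{in probability.}$$
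Also $\widehat\tau=\widehat\mu_1-\widehat\mu_0\le\overline\Delta(P)$.

Run Algorithm 1 on the other half, with $V=y-\widehat\tau$ and $k=1$, so that $m\sim\alpha n/2$. The bounds $\widehat\tau+Q_{K_n}$ and $\widehat\tau+R_{r_n}$ are valid by Theorem 1, since $R_r$ is non-decreasing in $r$.

Every calibration score is at most $\delta_n/\eta_0$, so $t\le\delta_n/\eta_0$. Only the largest entry $v$ can exceed $t$, and $v\le1/\eta_0$. For $m\ge1$, solving (4) and (5) gives the value $(1-\omega)t+\omega v$, with
$$\omega=\frac{K_n}{m+K_n-1}\qquad\text{and}\qquad\omega=\big(m\kappa_p^{r_n}\big)^{-1/p},$$
respectively. In case (i), $\omega\to0$. In case (ii), $\omega\to0$ for a sufficiently large fixed $p$, because $\log(1/\kappa_p)\to\gamma$. In both cases, for large $n$,
$$\widehat U_n\le\overline\Delta(P)+(\delta_n+\omega)/\eta_0.$$

**Above the thresholds.** It suffices to construct, for each large $n$, biomarkers $Z$ and an event $C$ such that
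$$n\,\mathbb P(C)\to0\qquad\text{and}\qquad\sup_{S\in\mathcal S_n}\mathbb P(C\mid Z_S)\to1\ \text{ in probability.} \tag{A.6}$$
To see this, fix $P$ and define $P_n$ as follows. Draw a subject from $P$, attach an independent copy of $(Z,\mathbf 1_C)$, and on $C$ overwrite $(Y(0),Y(1))$ by $(0,1)$. This preserves $\pi$ and unconfoundedness. Under $P_n$ we have $\tau_S\ge2\,\mathbb P(C\mid Z_S)-1$, so $\sup_S\tau_S\to1$ in probability. The laws of $(\mathcal D,X)$ under $P$ and $P_n$ differ by at most $n\,\mathbb P(C)$ in total variation. For every valid bound and every $u<1$, it follows that
$$\mathbb P_P(\widehat U_n\le u)\le\alpha+\mathbb P_{P_n}\Big(\sup_S\tau_S\le u\Big)+n\,\mathbb P(C)=\alpha+o(1).$$

In case (ii), Lemma A3 with $r=r_n$ gives (A.6).

In case (i), let $S_1,\dots,S_K$ be an antichain with $K=K_n\ge2$. Let $C$ have probability $\epsilon=(nK)^{-1/2}$, and let $J$ be independent of $C$ and uniform on $\{1,\dots,K\}$. Put $G_j=\mathbf 1\{C\text{ occurs or }J=j\}$. Independently for each $j$, draw bits $(\zeta_{ij})_{i\in S_j}$ uniformly, subject to their sum being $G_j$ modulo 2. Let $Z_i$ encode all the bits with first index $i$.

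The vector $Z_{S_j}$ determines $G_j$. For $l\ne j$, it misses at least one of the bits for $G_l$, since $S_l\not\subseteq S_j$. The bits for $G_l$ that it does contain are therefore uniform, whatever the value of $(\mathbf 1_C,J)$. Hence $\mathbb P(C\mid Z_{S_j})=\mathbb P(C\mid G_j)$. Since $G_J=1$ always,
$$\max_j\mathbb P(C\mid Z_{S_j})=\frac{K\epsilon}{K\epsilon+1-\epsilon}.$$
As $K/n\to\infty$, we have $K\epsilon\to\infty$ and $n\epsilon\to0$. This gives (A.6). ∎

## Appendix B: Literature Review

**(1) Distribution-free inference on effects and conditional means.** The methods of [1, 2] target the ITE, and [3, 4] study the limits of that problem. The intervals of [5] cover DR pseudo-outcomes and contain the CATE asymptotically under consistency assumptions. Finite-sample intervals for a regression function at the observed covariates are developed in [6, 7]. Each of these works concerns one level of conditioning. Simultaneity over submodels appears in [18], for observed regressors in a Gaussian linear model. We know of no earlier conformal guarantee that is simultaneous over unobserved information.

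**(2) Partial identification and maximal inequalities.** Tail means are known to bound regressions on unobserved covariates [16], and [17] bounds the superquantile of the ITE. The extremal law of a martingale's maximum is the Hardy–Littlewood transform [12, 13]. Theorem 2(i) is that classical result combined with the countermonotone coupling. Lemma A1 is a conditional form of an inequality in [14]. Lemma A2 iterates over coordinates in the manner of Cairoli [15], and its case $p=2$ also follows from the Hoeffding decomposition and the Cauchy–Schwarz inequality. That case reaches only $r\sim\log_2n$. To our knowledge, the constants $\kappa_p$ for $p\ne2$, the construction in Lemma A3 and the resulting threshold are new. The lower bounds in Theorem 3 use the contamination argument of [19] and, in case (i), additive secret sharing [20].

**(3) Conformal calibration of losses.** Adding a worst-case score and comparing with a symmetric rule is the device of conformal risk control [8]. Our normalized losses $\ell^\circ/\alpha$ are conformal e-values [10]. The variational formula for the superquantile is from [11]. It is used in [9] to control the superquantile of a loss, with the anchor $t$ chosen independently of the calibration data. In Algorithm 1, the anchor is an order statistic of those data, and the conclusion is simultaneous coverage of a family of unobserved targets.
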